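# Explanation-Sliced Learning: Distribution-Free Error Bounds in Which k-Feature Explanations Replace n Features by O(k²)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning when each training example comes with an explanation: at most $k$ of its $n$ features, whose values force the target's label whatever the other features are. Test examples come with none. For every hypothesis class containing the target and every distribution, we give a learner with expected error $O(D/m)$ after $m$ examples. Here $D$ is the largest VC dimension of the class when its features are tied together in $4k^2$ groups. This learner is not computationally efficient in general. We prove related bounds for weak, wrong and missing explanations. The number of groups is nearly optimal: such a bound holds for all classes, up to a factor polynomial in $k$, exactly when there are $\Omega(k^2/\log k)$ groups. When the target is the sign of a degree-$d$ polynomial whose value is exactly constant on each explanation, we also give a reduction to an ordinary SVM. It takes a number of arithmetic operations polynomial in $n$, $m$ and $\binom{k+d}{d}$, needs no margin assumption, and attains the optimal error rate $O(\binom{k+d}{d}/m)$.

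## 1. Introduction

An expert who labels an example can often say which parts of it mattered. The hope of Explanation-Based Learning is that the amount of training data required will then depend on the size of these explanations, and no longer on the size of the raw input.

Relevance can be global or local. If the same few features matter in every example, the learner can discard the rest. Explanations are local: each is short, but each may mention new features. After $m$ examples the learner may have been shown $km$ features, too many to fit from $m$ labels by the usual bounds. Moreover, nobody says which features matter in a test example, and its irrelevant features may be arbitrarily misleading.

Sun and DeJong (2005) proposed the Explanation-Augmented SVM for this situation. In their ideal case, all inputs that share an explanation form a flat to which the correct classifier is parallel. They state a bound in which the radius of the masked examples replaces the radius of the inputs. Its proof applies the parallel constraint to every input, although a learner can enforce it only on the training set. Pukdee et al. (2023) account for this transfer to new inputs by a separate complexity term, and ask which explanation constraints generalize. Bounds that exploit feature feedback are known in particular models (Poulis & Dasgupta, 2017; Dasgupta & Sabato, 2020). We know of no earlier distribution-free theorem that removes the input dimension for a general hypothesis class.

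Our main contribution is such a theorem. A *slice* is the set of inputs obtained by dividing the features into $r$ buckets and giving all features in a bucket the same value. On a slice, a classifier of $n$ features becomes a classifier of $r$ features. A real example almost never lies on a slice. However, if $r$ is of order $k^2$, a random slice is likely to contain an input that agrees with the example on any $2k$ prescribed features. That leaves room for the true explanation and for one rival. We learn to judge such pairs, and classify a test example by letting candidate explanations compete.

Let $D_r$ be the largest VC dimension of the class on a slice with $r$ buckets. The analysis gives three results.

1. If the explanations force the labels of some hypothesis in the class, expected error $O(D_{4k^2}/m)$ is attainable under every distribution. If they fail on a fraction $\eta$ of examples, error $\eta+\tilde O(\sqrt{D_{4k^2}/m})$ is attainable. These learners need not be efficient.
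2. For classes closed under identification of features, order $D_k$ examples are necessary. With $r\ge 4k$ buckets the upper bound loses a factor $e^{O(k^2/r)}$, and this loss is unavoidable up to the constant in the exponent and a polynomial factor.
3. For polynomial kernels in the ideal case of Sun and DeJong, where the polynomial is exactly constant on each explanation, the optimal rate is $\binom{k+d}{d}/m$. It is attained by linear algebra followed by one SVM in $\binom{k+d}{d}$ dimensions.

## 2. Explanation-Sliced Classification

We first describe perfect explanations, then weaken the requirement, and finally give the learner.

### 2.1 Perfect Explanations

Inputs belong to $\Sigma^n$, where $\Sigma$ is any set of feature values with a default value $0$. Let $H$ be a nonempty class of functions $\Sigma^n\to\{-1,+1\}$, and let $k\ge1$. An *explained example* is a triple $(x,e,y)$ with $e\subseteq[n]$ and $|e|\le k$. It is *perfect* for $h$ if $h(x')=y$ for every $x'$ that agrees with $x$ on $e$.

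Training examples are drawn independently from an arbitrary distribution $P$ on triples. Explanations need not be minimal or helpfully chosen. The error of a classifier $f$ is $\Pr[f(x)\ne y]$. We assume throughout that the events considered are measurable.

For a map $\pi:[n]\to[r]$, define

$$Z_\pi=\{(z_{\pi(1)},\dots,z_{\pi(n)}):z\in\Sigma^r\},\qquad D_r=\max_\pi \mathrm{VC}(H|_{Z_\pi}).$$

A *completion scheme* draws a random seed $\omega$, which determines a set $Z_\omega\subseteq\Sigma^n$, also called a slice. Each feature set $S$ with $|S|\le 2k$ is *accepted* by the seed with probability at least $\theta>0$. When $S$ is accepted, the scheme supplies for every $x$ a point $c_\omega(x,S)\in Z_\omega$ that agrees with $x$ on $S$. We write $D\ge1$ for an upper bound on the VC dimension of $H$ on every $Z_\omega$. We use two schemes.

**Copying.** Let $r\ge4k$. Draw $\pi:[n]\to[r]$ uniformly, as in color coding (Alon et al., 1995), and accept $S$ if $\pi$ is one-to-one on it. For each $j\in S$, copy $x_j$ to every feature in the bucket of $j$. Give the other buckets the value $0$. We may take $D=\max(1,D_r)$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, we may also take

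$$\theta=\prod_{i=0}^{2k-1}(1-i/r)\ \ge\ e^{-4k^2/r}.\tag{1}$$

**Interpolating.** If $\Sigma=\mathbb R$, use the single $2k$-dimensional slice $\{(f(1),\dots,f(n)):\deg f<2k\}$, where $f$ ranges over univariate polynomials. Complete $x$ with the polynomial of least degree satisfying $f(j)=x_j$ for $j\in S$. Here $\theta=1$.

Given a scheme, the *verdict* of $h$ on the features $S$ of $x$ is

$$J_h(x,S)=\mathbb E_\omega\big[h(c_\omega(x,S))\mid \omega\text{ accepts }S\big]\in[-1,1].$$

If $(x,e,y)$ is perfect for $h$, then $J_h(x,S)=y$ whenever $S\supseteq e$.

### 2.2 Imperfect Explanations

An explanation may favor its label without forcing it. For $0<\gamma\le1$, call $(x,e,y)$ *$\gamma$-sound* for $h$ if

$$y\,J_h(x,e\cup e')\ge\gamma\quad\text{for every }e'\subseteq[n]\text{ with }|e'|\le k.\tag{2}$$

The explanation must keep an advantage of $\gamma$ after a rival reveals $k$ more features of the same input. Perfect explanations are $1$-sound under every scheme.

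The rival cannot be dropped from (2). Take Boolean features, $k=1$, and copying with $r=4$. Consider the linear classifiers

$$h(x)=\operatorname{sign}\Big(n(x_1-x_2)+\sum_{j\ge3}\beta_jx_j\Big),\qquad \beta_j\in\{-1,+1\}.$$

Let the input have ones exactly at $1$, $2$ and a random $j\ge3$, so that its label is $\beta_j$. Explain positive labels by $\{1\}$ and negative labels by $\{2\}$. Then $yJ_h(x,e)\ge1/2$ and $D_4\le5$. Yet these explanations only repeat the label, and learning the $\beta_j$ takes $\Omega(n)$ examples.

Explanations that fail (2) altogether are treated in Section 3.2.

### 2.3 Training and Classification

A *trainer* is any fixed rule that maps a sequence of explained examples to a hypothesis in $H$, and makes all of them $\gamma$-sound whenever this is possible. Given $m$ examples, let $h_I$ be its output on the subsequence indexed by $I\subseteq[m]$. Define

$$F(x,S)=2^{-m}\sum_{I\subseteq[m]}J_{h_I}(x,S),\qquad V(x)=\max_{|e|\le k}\ \min_{|e'|\le k}F(x,e\cup e').$$

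The *sliced learner* predicts $+1$ if $V(x)>0$ and $-1$ otherwise.

The max–min rule is a two-move version of the debate of Irving et al. (2018), in which opponents reveal pixels to a judge. The average over subsamples comes from adversarially robust learning, where Montasser (2026) analyzed bagging and Hanneke and Shaeiri (2026) used subsamples that keep each example with probability $1/2$.

The resulting classifier need not belong to $H$, and this is unavoidable. Let $H$ consist of the disjunctions of at most $n/2$ Boolean features, so that $D_r\le r$. Choose a random target with $n/2$ features. Each input has a single one, at a random target feature, which is its perfect explanation. After $m\le n/4$ examples, the test feature is unseen with probability at least $1/2$. It is then uniform over at least $3n/4$ features. Hence any learner that outputs a member of $H$ has expected error at least $1/6$.

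## 3. A Formal Analysis

We use one standard inequality. There is an absolute constant $C_0$ such that, for every class $\mathcal F$ of $\pm1$-valued functions of VC dimension at most $D$, all points $z_i$, and all reals $a_i$,

$$\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_i\sigma_ia_if(z_i)\le C_0\Big(D\sum_ia_i^2\Big)^{1/2}.\tag{3}$$

Here the $\sigma_i$ are independent uniform signs. This is Dudley's entropy bound combined with the covering bound for VC classes, applied to the probability measure with weights proportional to $a_i^2$ (Vershynin, 2018, Theorems 8.1.3 and 8.3.18). We take $C_0\ge1$ and put

$$C=16C_0^2,\qquad \Delta=\frac{D}{\theta\gamma^2}.$$

### 3.1 Learning with Sound Explanations

Given $m+1$ examples, let $F^{-i}$ be the function $F$ built without example $i$. Call example $i$ *contested* if $y_iF^{-i}(x_i,e_i\cup e')\le\gamma/2$ for some $e'$ with $|e'|\le k$.

**Theorem 1** ***Leave-one-out bound.*** Consider any sequence of $m+1$ examples that are all $\gamma$-sound for one hypothesis in $H$. At most $C\Delta$ of them are contested. Every uncontested example is classified correctly by the sliced learner trained on the other $m$.

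**Proof:** Suppose that example $i$ is uncontested. If $y_i=+1$, the maximizer can choose $e_i$, so $V(x_i)>0$. If $y_i=-1$, the minimizer can answer every $e$ with $e_i$, so $V(x_i)<0$. This proves the second claim.

Let $B$ be the set of contested indices. For each $i\in B$, fix a set $S_i=e_i\cup e'$ that witnesses this, and put $g_i(h)=y_iJ_h(x_i,S_i)$. Having fixed these sets, draw independent uniform signs $\sigma_1,\dots,\sigma_{m+1}$ and let $I=\{i:\sigma_i=+1\}$.

If $\sigma_i=+1$, the trainer sees example $i$, so $g_i(h_I)\ge\gamma$. Conditional on $\sigma_i=-1$, the set $I$ is a uniform subset of the other indices, so

$$\mathbb E[g_i(h_I)\mid\sigma_i=-1]=y_iF^{-i}(x_i,S_i)\le\gamma/2.$$

Thus $\mathbb E[\sigma_ig_i(h_I)]\ge\gamma/4$. Summing over $B$ gives

$$\frac{\gamma|B|}{4}\le\mathbb E_\sigma\sup_{h\in H}\sum_{i\in B}\sigma_ig_i(h).\tag{4}$$

We now complete all the contested examples with the same seed $\omega$. Let $\theta_i\ge\theta$ be the probability that $S_i$ is accepted. When it is accepted, put $a_i(\omega)=y_i/\theta_i$ and $z_i(\omega)=c_\omega(x_i,S_i)$. Otherwise put $a_i(\omega)=0$ and omit the corresponding term below. Then

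$$g_i(h)=\mathbb E_\omega[a_i(\omega)h(z_i(\omega))],\qquad \mathbb E_\omega[a_i(\omega)^2]=1/\theta_i\le1/\theta.$$

For fixed $\omega$, all the points $z_i(\omega)$ lie on one slice, where $H$ has VC dimension at most $D$. Move the expectation over $\omega$ outside the supremum in (4), and apply (3) and Jensen's inequality:

$$\frac{\gamma|B|}{4}\le\mathbb E_\omega\Big[C_0\Big(D\sum_{i\in B}a_i(\omega)^2\Big)^{1/2}\Big]\le C_0\sqrt{D|B|/\theta}.$$

Therefore $|B|\le16C_0^2D/(\theta\gamma^2)$. $\square$

The step leading to (4) should be credited to the bagging principle of the robust learning papers cited above. Their bounds involve the VC dimension of all of $H$. The slices and the rival explanation are what allow us to replace it by $D$.

**Theorem 2** ***Generalization error bound with sound explanations.*** Suppose that for some $h\in H$, an example drawn from $P$ is almost surely $\gamma$-sound for $h$. Then the sliced learner has expected error at most $C\Delta/(m+1)$. In particular, with perfect explanations and copying with $r\ge4k$ buckets, its expected error is at most

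$$\frac{C\,e^{4k^2/r}\max(1,D_r)}{m+1}.$$

**Proof:** The training examples and the test example are exchangeable. By Theorem 1, the test example is therefore contested with probability at most $C\Delta/(m+1)$. The last claim follows from (1) with $\gamma=1$. $\square$

The trainer need not be run $2^m$ times. Averaging over $\lceil8\gamma^{-2}(k\ln(n+1)+\ln(1/\epsilon))\rceil$ independent random subsamples adds at most $\epsilon$ to the expected error. This follows from Hoeffding's inequality and a union bound over the at most $(n+1)^k$ rivals of an uncontested test example. Evaluating $V$ still requires a search over pairs of feature sets.

### 3.2 Learning with Wrong or Missing Explanations

We now allow arbitrary labels and explanations, using the conversion from learning to sample compression of David et al. (2016). Let $q=\lceil4C\Delta\rceil$, and let $T$ be the least odd integer greater than $8\ln m$. A *committee* is the majority vote of $T$ sliced learners. Each is trained on a $q$-tuple of training examples, with repetitions allowed.

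**Theorem 3** ***Generalization error bound with wrong or missing explanations.*** There is an absolute constant $C'$ such that, for every $P$, $m\ge2$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.

(a) Let $\eta=\inf_{h\in H}\Pr[(x,e,y)\text{ is not }\gamma\text{-sound for }h]$. A committee with the fewest training errors has error at most

$$\eta+C'\sqrt{\frac{\Delta\ln^2m+\ln(1/\delta)}{m}}.$$

(b) Suppose that only $(x,y)$ is observed, and let $\eta_0=\inf_{h\in H}\Pr[\text{no }(x,e,y)\text{ with }|e|\le k\text{ is }\gamma\text{-sound for }h]$. Allow committees to attach any explanations of size at most $k$ to their examples. One with the fewest training errors has error at most

$$\eta_0+C'\sqrt{\frac{\Delta\,k\ln m\,\ln(mn)+\ln(1/\delta)}{m}}.$$

**Proof:** (a) Fix $h$ within $m^{-1/2}$ of the infimum, and let $U$ be the set of training examples that are $\gamma$-sound for $h$. With probability at least $1-\delta/2$,

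$$1-|U|/m\le\eta+m^{-1/2}+\sqrt{\ln(2/\delta)/(2m)}.\tag{5}$$

We claim that some committee is correct on all of $U$. We may assume that $U$ is nonempty. For every distribution on $U$, Theorem 2 provides a $q$-tuple from $U$ whose learner has error at most $1/4$. By the minimax theorem, there is a distribution on $q$-tuples whose learner errs on each member of $U$ with probability at most $1/4$. The majority of $T$ independent draws errs on a given member with probability at most $e^{-T/8}<1/m$. A union bound proves the claim. Hence the chosen committee has training error at most the right side of (5).

A committee is specified by a list of $\kappa=qT=O(\Delta\ln m)$ indices. If $\kappa>m/2$, the asserted bound is trivial for large $C'$. Otherwise, the committee of each fixed list is independent of the at least $m-\kappa\ge m/2$ unlisted examples. Its error rate on those examples exceeds its training error by at most $2\kappa/m$. Apply Hoeffding's inequality and a union bound over the $m^\kappa$ lists. With probability at least $1-\delta/2$, every committee has error at most its training error plus

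$$\frac{2\kappa}{m}+\sqrt{\frac{\kappa\ln m+\ln(2/\delta)}{m}}.$$

Together with (5), this proves (a).

(b) Choose $h$ in the same way for $\eta_0$. Let $U$ consist of the training examples that have a $\gamma$-sound explanation for $h$, and attach one to each. The same argument gives a committee that is correct on $U$. A committee is now specified by $\kappa$ indices and $\kappa$ feature sets. The union bound is therefore over at most $(m(n+1)^k)^\kappa$ descriptions, which gives (b). $\square$

Part (b) separates two benefits. The mere existence of short sound explanations leaves only a logarithmic dependence on $n$ beyond that of $\Delta$. Seeing them removes it. Without them the logarithm is needed, since the class of single Boolean features has perfect explanations of size one and VC dimension $\lfloor\log_2n\rfloor$.

### 3.3 More on the Number of Buckets r

Our lower bounds use the familiar argument of Ehrenfeucht et al. (1989) in the following form.

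**Lemma 1.** Suppose that there are inputs $x_1,\dots,x_N$ and sets $e_1,\dots,e_N$ of size at most $k$ with the following property. For every $\beta\in\{-1,+1\}^N$, some $h\in H$ makes all the examples $(x_i,e_i,\beta_i)$ perfect. Then every learner given $m$ examples has expected error at least

$$L(N,m)=\frac{N-1}{8\max(m,N)}$$

on some distribution whose examples are all perfect for one member of $H$.

**Proof:** Draw $\beta$ uniformly. Give mass $\mu=1/(2\max(m,N))$ to each of the examples $2,\dots,N$, and the remaining mass to the first. With probability $(N-1)\mu(1-\mu)^m\ge(N-1)\mu/2$, the test example is an unseen one among $2,\dots,N$. Its label is then a fair coin independent of everything the learner has seen. $\square$

Call $H$ *closed under identification* if $x\mapsto h(x_{\tau(1)},\dots,x_{\tau(n)})$ belongs to $H$ for all $h\in H$ and all maps $\tau:[n]\to[n]$.

**Theorem 4** ***Lower bound from k buckets.*** If $H$ is closed under identification, the conclusion of Lemma 1 holds for every positive integer $N\le D_k$.

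**Proof:** If $n\le k$, take $N$ shattered points and $e_i=[n]$. Otherwise take $\pi:[n]\to[k]$ and $N$ shattered points of $Z_\pi$, represented by $z_1,\dots,z_N\in\Sigma^k$. The functions $x\mapsto h(x_{\pi(1)},\dots,x_{\pi(n)})$ belong to $H$ and depend only on the first $k$ features. They shatter the inputs $(z_i,0,\dots,0)$. Take $e_i=[k]$. $\square$

For such classes, the number of perfectly explained examples needed for a small expected error $\epsilon$ lies between constant multiples of $(D_k-1)/\epsilon$ and $\max(1,D_{4k^2})/\epsilon$. Consider a family of such classes, one for each $n$. It can be learned with a number of examples independent of $n$, for every $k$, if and only if $\sup_nD_r$ is finite for every $r$. The number is polynomial in $k$ if and only if $\sup_nD_r$ is polynomially bounded in $r$.

One might suspect that $O(k)$ buckets would suffice for a better learner. The next theorem rules this out.

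**Theorem 5** ***Nearly k² buckets are necessary.*** Let $4k\le r\le k^2/256$ and $n\ge2r$. There is a class $H$ on $\{0,1\}^n$, closed under identification and with $D_r\le8r^2$, for which the conclusion of Lemma 1 holds with $N=\lfloor e^{k^2/(256r)}\rfloor$.

**Proof:** Put $\rho=k/(8r)$ and $t=\rho^2r/4=k^2/(256r)$, so that $1\le t\le k/1024$ and $N=\lfloor e^t\rfloor$. Draw independent subcubes $A_1,\dots,A_N$. In each, every one of the first $2r$ coordinates is independently fixed to a uniform bit with probability $\rho$. All other coordinates are free. Each of the following three properties fails with probability less than $1/10$.

*Every subcube fixes at most $k$ coordinates.* The probability of failure is at most $N\binom{2r}{k}\rho^k\le e^{k/1024}(e/4)^k$, and $k\ge1024$.

*The subcubes are pairwise disjoint.* Two subcubes fix a given one of the first $2r$ coordinates to opposite bits with probability $\rho^2/2$. They therefore intersect with probability at most $e^{-\rho^2r}=e^{-4t}$. The union bound over pairs gives at most $e^{-2t}/2$.

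*Every slice with $r$ buckets meets fewer than $4r$ subcubes.* Fix a slice. Each bucket leaves at most one coordinate unpaired, so the first $2r$ coordinates contain at least $r/2$ disjoint pairs whose members share a bucket. A subcube misses the slice if it fixes some such pair to opposite bits. Hence it meets the slice with probability at most $(1-\rho^2/2)^{r/2}\le e^{-t}$. The probability that at least $4r$ subcubes meet the slice is at most

$$\binom{N}{4r}e^{-4rt}\le\frac1{(4r)!}\le r^{-4r}.$$

Only the buckets of the first $2r$ coordinates matter, so a union bound over $r^{2r}$ assignments suffices.

Fix subcubes with all three properties. Let $h_\beta$ equal $\beta_i$ on $A_i$ and $-1$ outside the subcubes. Let $H$ consist of all functions $x\mapsto h_\beta(x_{\tau(1)},\dots,x_{\tau(n)})$. This class is closed under identification. Lemma 1 applies with any $x_i\in A_i$, taking $e_i$ to be the set of coordinates fixed by $A_i$.

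On $Z_\pi$, the member of $H$ given by $\beta$ and $\tau$ evaluates $h_\beta$ on $Z_{\pi\circ\tau}$. As a function of $z\in\{0,1\}^r$, it is thus positive exactly on a union of fewer than $4r$ subcubes. There are at most $(3^r+1)^{4r}\le2^{8r^2}$ such functions, so $D_r\le8r^2$. $\square$

Theorems 2 and 5 determine the threshold. For perfect explanations, an error bound of the form $k^{O(1)}\max(1,D_r)/m$ holds for all classes if and only if $r=\Omega(k^2/\log k)$. Sufficiency is Theorem 2. For necessity, take $m=N$ in Theorem 5, where the error is at least $1/16$. Values $r<4k$ are covered because $D_r$ is nondecreasing in $r$.

### 3.4 Finding a Polynomial Classifier in the Sliced Space

For polynomial kernels with exact parallel constraints, the search over feature sets can be avoided. We can also allow more general explanations.

Let $n\ge k$ and $d\ge1$. An explanation of $x\in\mathbb R^n$ is now any affine flat $A$ through $x$ of codimension at most $k$, given by its equations. A polynomial is *parallel* to $A$ if it is constant on $A$. A feature set $e$ gives the flat of inputs that agree with $x$ on $e$. Being parallel is a stronger requirement than having constant sign.

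Put $K=\binom{k+d}{d}$. Let $\phi(z)\in\mathbb R^K$ list the monomials of degree at most $d$ in $z\in\mathbb R^k$, and let $\Phi(z,s)$ do the same for $(z,s)\in\mathbb R^{k+1}$.

We are given unlabeled examples $(x_i,A_i)$ for $i\in[m]$. By adding equations according to a fixed rule, shrink each flat to the form $A_i=\{x:Q_ix=Q_ix_i\}$, where $Q_i$ is a $k\times n$ matrix of rank $k$. Draw $u\in\mathbb R^n$ and $G\in\mathbb R^{n\times k}$ with independent standard Gaussian entries. Almost surely every $Q_iG$ is invertible. For $v\in\mathbb R^n$, the vector

$$\zeta_i(v)=(Q_iG)^{-1}Q_i(x_i-v)$$

is then the unique $z$ with $v+Gz\in A_i$.

Given a new input $x$, we translate the slice $u+G\mathbb R^k$ until it passes through $x$. Put $u_s=u+s(x-u)$. As $s$ varies, the point where the translated slice meets $A_i$ traces a line $\ell_i(s)=(\zeta_i(u_s),s)$ in $\mathbb R^{k+1}$. With the nodes $\Lambda=\{0,-1,\dots,-d\}$, consider the linear system

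$$\Phi(0,1)=\sum_{i=1}^m\sum_{s\in\Lambda}c_{is}\,\Phi(\ell_i(s)).\tag{6}$$

If it is solvable, take its solution of least norm and define

$$\psi(x)=\sum_{i=1}^m\sum_{s\in\Lambda}c_{is}\,\phi(\zeta_i(u))\in\mathbb R^K.$$

Otherwise leave $\psi(x)$ undefined. The system has at most $(d+1)K$ equations and $(d+1)m$ unknowns. Computing $\psi(x)$ thus takes a number of arithmetic operations polynomial in $n$, $m$ and $K$, and uses no explanation of $x$.

**Theorem 6** ***Explanations reduce the kernel to K features.***

(a) For every polynomial $p$ of degree at most $d$ that is parallel to $A_1,\dots,A_m$, there is $w_p\in\mathbb R^K$ such that $p(x)=w_p\cdot\psi(x)$ wherever $\psi$ is defined.

(b) Let the $m$ examples and a test example $(x,A)$ be drawn independently from any distribution on inputs with flats of codimension at most $k$ through them. Then $\psi(x)$ is undefined with probability at most $K/(m+1)$.

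**Proof:** (a) Define $w_p$ by $p(u+Gz)=w_p\cdot\phi(z)$. The polynomial $g(z,s)=p(u_s+Gz)$ has degree at most $d$, so it is a linear function of $\Phi(z,s)$. Also $g(0,1)=p(x)$. Both $u_s+G\zeta_i(u_s)$ and $u+G\zeta_i(u)$ lie in $A_i$, so

$$g(\ell_i(s))=p(u+G\zeta_i(u))=w_p\cdot\phi(\zeta_i(u)).$$

Applying this linear function to both sides of (6) gives the claim.

(b) Fix any $m+1$ examples. Regard the entries of $u$ and $G$ as indeterminates. Each $\det(Q_iG)$ is a nonzero polynomial, so the vectors $\phi(\zeta_i(u))$ lie in a $K$-dimensional space over the field of rational functions in $(u,G)$. Those vectors that are outside the span of all the others are linearly independent, so there are at most $K$ of them. For every other index $j$ there is an identity

$$\phi(\zeta_j(u))=\sum_{i\ne j}\lambda_i(u,G)\,\phi(\zeta_i(u))\tag{7}$$

with rational functions $\lambda_i$. It holds numerically for all $(u,G)$ outside a Lebesgue null set.

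Fix such a $j$ and let $x=x_j$. We show that the system (6) built from the other $m$ examples is almost surely solvable. For each $s\in\Lambda$ we have $s\ne1$, so the pair $(u_s,G)$ has a density. Hence (7) almost surely holds with $u_s$ in place of $u$ for all $s\in\Lambda$. For fixed $s$, the vector $\Phi(z,s)$ is a linear function of $\phi(z)$. Therefore

$$\Phi(\ell_j(s))\in\operatorname{span}\{\Phi(\ell_i(s)):i\ne j\}\qquad\text{for each }s\in\Lambda.$$

The map $s\mapsto\Phi(\ell_j(s))$ is polynomial of degree at most $d$. By Lagrange interpolation, its value at $s=1$ is a linear combination of its values at the $d+1$ nodes. Finally, $\ell_j(1)=(\zeta_j(x_j),1)=(0,1)$. So (6) is solvable.

Thus, almost surely, at most $K$ of the $m+1$ examples have $\psi$ undefined when they are left out. Exchangeability completes the proof. $\square$

This proof combines three older devices: cutting flats with a generic subspace (Lovász, 1977), restricting a polynomial to a subspace through the query point (Beaver & Feigenbaum, 1990), and counting the examples that enlarge a closure (Helmbold et al., 1992).

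Now take $m$ further examples, which need labels but no explanations. Among those at which $\psi$ is defined, solve the hard-margin SVM

$$\text{minimize } \tfrac12\|w\|^2\quad\text{subject to } y_i\,w\cdot\psi(x_i)\ge1.$$

Predict the sign of $w\cdot\psi(x)$, and predict $+1$ where $\psi$ is undefined.

**Theorem 7** ***Optimal error with parallel constraints.*** Suppose that some polynomial $p$ of degree at most $d$ almost surely satisfies $y\,p(x)>0$ and is parallel to the explanation $A$, which has codimension at most $k$. Then this classifier has expected error at most $2K/(m+1)$. Conversely, every learner given $2m$ labeled and explained examples has expected error at least $L(K,2m)$ on some such distribution.

**Proof:** Condition on $\psi$ and consider $m+1$ labeled examples. By Theorem 6(a), those at which $\psi$ is defined are strictly separated by $w_p$, so their SVM is feasible. By the optimality conditions, its solution is a nonnegative combination of vectors $y_i\psi(x_i)$ whose constraints are tight. By Carathéodory's theorem for cones, at most $K$ of these are needed. Removing any other example preserves the optimality conditions, and hence the unique solution, which classifies that example correctly. This is the usual leave-one-out argument (Vapnik, 1998).

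It follows that a test example has $\psi$ defined and is misclassified with probability at most $K/(m+1)$. Adding the bound of Theorem 6(b) gives the upper bound.

For the lower bound, choose $K$ points of $\mathbb R^k$ with linearly independent vectors $\phi$, and pad them with zeros. Polynomials of degree at most $d$ in the first $k$ features take arbitrary values at these points. They are parallel to the flats that fix those features. The proof of Lemma 1 applies. $\square$

## 4. Results for Three Hypothesis Classes

We illustrate Theorem 2 with perfect explanations, counting the examples that suffice for expected error $\epsilon$. None of the bounds depends on $n$ or on the distribution.

**Class 1: Polynomial classifiers.** On a slice, a polynomial of degree at most $d$ becomes one of degree at most $d$ in $r$ variables. So $O(\binom{4k^2+d}{d}/\epsilon)$ examples suffice for Boolean or bounded real features, when explanations force only the sign. If they force the sign over all of $\mathbb R^n$, interpolation improves $4k^2$ to $2k$. If they fix the value, Theorem 7 gives $O(\binom{k+d}{d}/\epsilon)$. For a cubic kernel with 4096 pixels and 30-pixel explanations, this replaces about $10^{10}$ kernel features by 5456.

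**Class 2: ReLU networks.** Fix an architecture of depth $\ell$ whose inputs feed only a fully connected layer of $W$ units, and which has $M$ parameters besides the input weights. On a slice it is a network with $rW+M$ parameters. A ReLU network of depth $\ell$ with $w$ parameters has VC dimension $O(\ell w\log w)$ (Bartlett et al., 2019). Hence $O(\ell(k^2W+M)\log(k^2W+M)/\epsilon)$ examples suffice, although the network has $nW+M$ parameters.

**Class 3: Decision trees.** Trees with at most $t$ threshold splits on $r$ features give at most $(O(rN))^t$ labelings of $N$ points. Thus $D_r=O(t\log(2rt))$, and $O(t\log(2kt)/\epsilon)$ examples suffice.

## 5. Conclusion

When $k$-feature explanations force the target's labels, any hypothesis class can be learned under any distribution as though it had $O(k^2)$ features. For general classes, this number is optimal up to a logarithmic factor. For polynomial kernels with exact parallel constraints, the number is $k$, and the reduction is a linear algebra computation.

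Other recent theories characterize learning from rich feedback by new dimensions of the interaction itself (Bar Oz et al., 2025; Lechner et al., 2026). Our bounds use the ordinary VC dimension of the class on fewer features, so existing estimates apply directly.

Some limits remain. Soundness concerns completed inputs, which may be unlike any real example. The general learner searches over $n^{O(k)}$ feature sets, and the efficient learner requires exact constraints. It remains open whether the rate of Theorem 7 can be approached efficiently, up to an additive term for the errors, when a constant fraction of the explanations is wrong.

## References

Alon, N., Yuster, R. & Zwick, U. (1995). Color-coding. *Journal of the ACM* 42(4): 844–856.

Bar Oz, O., Lechner, T. & Sabato, S. (2025). Discriminative feature feedback with general teacher classes. arXiv:2510.07245.

Bartlett, P., Harvey, N., Liaw, C. & Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* 20(63): 1–17.

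Beaver, D. & Feigenbaum, J. (1990). Hiding instances in multioracle queries. *STACS 1990*.

Dasgupta, S. & Sabato, S. (2020). Robust learning from discriminative feature feedback. *AISTATS 2020*.

David, O., Moran, S. & Yehudayoff, A. (2016). Supervised learning through the lens of compression. *NIPS 2016*.

Ehrenfeucht, A., Haussler, D., Kearns, M. & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation* 82(3): 247–261.

Hanneke, S. & Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

Helmbold, D., Sloan, R. & Warmuth, M. (1992). Learning integer lattices. *SIAM Journal on Computing* 21(2): 240–266.

Irving, G., Christiano, P. & Amodei, D. (2018). AI safety via debate. arXiv:1805.00899.

Lechner, T., Pathak, V., Sabato, S. & Urner, R. (2026). Towards a theory of learnability via debate. arXiv:2611.17303.

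Lovász, L. (1977). Flats in matroids and geometric graphs. In *Combinatorial Surveys*. Academic Press.

Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

Poulis, S. & Dasgupta, S. (2017). Learning with feature feedback: from theory to practice. *AISTATS 2017*.

Pukdee, R., Sam, D., Kolter, J. Z., Balcan, M.-F. & Ravikumar, P. (2023). Learning with explanation constraints. *NeurIPS 2023*.

Sun, Q. & DeJong, G. (2005). Explanation-Augmented SVM: an approach to incorporating domain knowledge into SVM learning. *ICML 2005*.

Vapnik, V. N. (1998). *Statistical Learning Theory*. New York: Wiley.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
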